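# A Short Proof of the Adaptive Wavelet Rate in the Convolution Structure Density Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao and Zeng (*Mathematics* **2020**, *8*, 1391) bounded the $L^p$ risk ($1\le p<\infty$) of a hard thresholding wavelet estimator in the convolution structure density model. Their theorem concerns compactly supported densities in a ball of $B^s_{r,q}$ with $s>1/r$. It assumes at most polynomial ill-posedness, smooth enough wavelets and a large enough threshold constant. We give a short elementary proof under the same assumptions. One exponential moment controls the noise, and one interpolation inequality bounds every thresholded level by the target rate, so the dense and sparse regimes need not be separated. Away from the boundary between these regimes, the same argument removes the extra factor $(\ln n)^p$ from their bound.

**Keywords:** generalized deconvolution; hard thresholding; wavelet; Besov space; interpolation

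## 1. Introduction

Wavelet thresholding is a standard way to estimate a density of unknown smoothness. For direct observations, Donoho et al. [1] showed that it is nearly minimax over Besov balls. For observations with additive noise, wavelet estimators were analysed under $L^2$ loss by Fan and Koo [2], under $L^\infty$ loss by Lounici and Nickl [3], and under $L^p$ loss by Li and Liu [4].

The model of Lepski and Willer [5,6] contains both situations. One observes i.i.d. copies $Z_1,\dots,Z_n$ of
$$Z=X+\varepsilon Y, \tag{1}$$
where $X$, $Y$ and $\varepsilon$ are independent. The density $f$ of $X$ is unknown, the density $g$ of $Y$ is known, and $\varepsilon$ is Bernoulli with known mean $\alpha\in[0,1]$. Cao and Zeng [7, Theorem 2] obtained an adaptive $L^p$ risk bound for wavelet thresholding in this model. Our purpose is to simplify its proof.

Write $u^{ft}(t)=\int_{\mathbb R}u(x)e^{-itx}dx$. The density of $Z$ is $h=(1-\alpha)f+\alpha f*g$, so that
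$$h^{ft}=G_\alpha f^{ft},\qquad G_\alpha:=1-\alpha+\alpha g^{ft}.$$
As in [7], we assume that
$$|G_\alpha(t)|\gtrsim(1+t^2)^{-b/2}\qquad(t\in\mathbb R) \tag{2}$$
for some $b\ge0$. This exponent is written $\beta(\alpha)$ in [7], where it equals $0$ for $\alpha<1$. The symbols $\lesssim$, $\gtrsim$ and $\sim$ hide positive constants that may depend on the fixed parameters, but not on $n$, $j$, $k$ or $f$.

Let $\varphi$ and $\psi$ be a real orthonormal scaling function and its wavelet, both compactly supported and of class $C^m$, with $m\ge b+2$. For $\vartheta\in\{\varphi,\psi\}$ put $\vartheta_{jk}=2^{j/2}\vartheta(2^j\cdot-k)$, and let $\alpha_{jk}=\langle f,\varphi_{jk}\rangle$ and $\beta_{jk}=\langle f,\psi_{jk}\rangle$. We use one result from wavelet theory [8]: if $f\in L^p(\mathbb R)$ with $1\le p<\infty$, then for every integer $J\ge0$,
$$f=\sum_k\alpha_{Jk}\varphi_{Jk}+\sum_{j\ge J}\sum_k\beta_{jk}\psi_{jk}\qquad\text{in }L^p(\mathbb R). \tag{3}$$

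For $0<s<m$, the Besov norm is taken, as in [7], in its wavelet form
$$\|f\|_{B^s_{r,q}}:=\|\alpha_{0\cdot}\|_{\ell^r}+\Big\|\big(2^{j(s+\frac12-\frac1r)}\|\beta_{j\cdot}\|_{\ell^r}\big)_{j\ge0}\Big\|_{\ell^q}.$$
The ball $B^s_{r,q}(L,M)$ consists of the densities $f\in L^r(\mathbb R)$ with $\|f\|_{B^s_{r,q}}\le L$ and $\operatorname{supp}f\subseteq[-M,M]$.

We now recall the estimator. Set
$$(K\vartheta_{jk})(x):=\frac1{2\pi}\int_{\mathbb R}e^{-itx}\,\frac{\overline{(\vartheta_{jk})^{ft}(t)}}{G_\alpha(t)}\,dt,$$
$$\hat\alpha_{jk}:=\frac1n\sum_{l=1}^n(K\varphi_{jk})(Z_l),\qquad \hat\beta_{jk}:=\frac1n\sum_{l=1}^n(K\psi_{jk})(Z_l).$$
Choose integers $1\le j_0\le j_1$ and thresholds $\tau_{j,n}$ with
$$2^{j_0}\sim n^{\frac1{2m+2b+1}},\qquad 2^{j_1}\sim\frac n{\ln n},\qquad \tau_{j,n}:=\kappa\,2^{jb}\sqrt{\frac jn}.$$
Let $\Lambda_j\subset\mathbb Z$ be any non-random set with $|\Lambda_j|\lesssim2^j$ that contains every $k$ for which $\operatorname{supp}\varphi_{jk}\cup\operatorname{supp}\psi_{jk}$ meets $\operatorname{supp}f$. The smallest such set is used in [7]. Replacing $\operatorname{supp}f$ by $[-M,M]$ gives a choice that does not depend on $f$. The estimator is
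$$\hat f_n^{non}:=\sum_{k\in\Lambda_{j_0}}\hat\alpha_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_{k\in\Lambda_j}\hat\beta_{jk}I_{\{|\hat\beta_{jk}|>\tau_{j,n}\}}\psi_{jk}. \tag{4}$$

**Theorem 1** (Cao and Zeng [7, Theorem 2]). *Assume (2), and let $r,p\in[1,\infty)$, $q\in[1,\infty]$ and $\frac1r<s<m$. There is a constant $\kappa_0$ such that, for each fixed $\kappa\ge\kappa_0$, the estimator (4) satisfies*
$$\sup_{f\in B^s_{r,q}(L,M)}E\|\hat f_n^{non}-f\|_p^p\lesssim(\ln n)^p\Big(\frac{\ln n}n\Big)^{\theta p},$$
*where $\theta:=\min\{\theta_1,\theta_2\}$ and*
$$\theta_1:=\frac s{2s+2b+1},\qquad \theta_2:=\frac{s-\frac1r+\frac1p}{2(s-\frac1r)+2b+1}.$$

**Remark 1.** Our $\kappa$ is the product $c\gamma$ of [7], which is also taken sufficiently large there. The constant $\kappa_0$ depends on the Besov ball only through an upper bound for $\|f\|_\infty$. The constant $c$ of [7] depends on such a bound too.

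**Theorem 2.** *Under the assumptions of Theorem 1, suppose in addition that $(2s+2b+1)r\ne(2b+1)p$. Then, for each fixed $\kappa\ge\kappa_0$,*
$$\sup_{f\in B^s_{r,q}(L,M)}E\|\hat f_n^{non}-f\|_p^p\lesssim\Big(\frac{\ln n}n\Big)^{\theta p}.$$

Bounds of this form are familiar in related models [1,11]. We include this one because it follows from the same computation.

**Remark 2.** The proof in [7] follows the scheme of [1]. It uses the inequalities of Rosenthal and Bernstein, reduces to $r\le p$, and divides the thresholding error into four sums. Two of these are then cut at auxiliary levels and estimated separately in the dense and sparse regimes. The closest alternatives known to us are the following.

- Delyon and Juditsky [9] replace the four sums by a scalar inequality, which is combined with a moment bound and a deviation bound; see also [10, Section 3.2]. Lemma 1 below is a variant of their inequality.
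- Kerkyacharian and Picard [11] prove a general thresholding theorem based on unconditionality and the Temlyakov property, which for wavelets requires $1<p<\infty$. To apply it, one verifies moment and deviation bounds and embeds the Besov ball in a weak space in each regime, as in [12]. The exponent $(1-2\theta)p$ that we use occurs there, and in one subcase of [7].
- Donoho et al. [13] reduce Gaussian estimation to a deterministic problem on an event of high probability. Interpolation between a noise norm and a smoothness norm goes back to Nemirovski, and del Álamo and Munk [14] apply it to a variational estimator in Gaussian inverse problems. Lemma 3 is a one-level form of this idea.

**Remark 3.** The ingredients of our proof are thus classical, and the simplification comes from two choices. First, we interpolate within each level, allowing the exponent $(1-2\theta)p$ to lie on either side of $r$, and even below $1$. The minimum defining $\theta$ then appears by itself, with no auxiliary level and no case distinction. Second, the noise enters only through its excess over the threshold, in the manner of Goldenshluger and Lepski [15]. The exponential moment computation that begins the usual proof of Bernstein's inequality then replaces both the moment bound and the deviation bound.

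## 2. Preliminaries

From now on the assumptions of Theorem 1 hold and $f\in B^s_{r,q}(L,M)$. We write $\delta_n:=\frac{\ln n}{n}$ and $x_+:=\max\{x,0\}$. For a vector $x=(x_k)_{k\in\Lambda_j}$ and $0<\rho\le\infty$, put
$$\|x\|_{j,\rho}:=2^{j(\frac12-\frac1\rho)}\|x\|_{\ell^\rho}.$$

At a given level, only a bounded number of the $\vartheta_{jk}$ are non-zero at any point, and $\|\vartheta_{jk}\|_\rho=2^{j(\frac12-\frac1\rho)}\|\vartheta\|_\rho$. Hence
$$\Big\|\sum_{k\in\Lambda_j}x_k\vartheta_{jk}\Big\|_\rho\lesssim\|x\|_{j,\rho}\qquad(1\le\rho\le\infty). \tag{5}$$
The definition of the ball gives $\|\beta_{j\cdot}\|_{j,r}\le L2^{-js}$. By the elementary comparison $\|x\|_{\ell^\rho}\le|\Lambda_j|^{(\frac1\rho-\frac1r)_+}\|x\|_{\ell^r}$, it follows that
$$\|\beta_{j\cdot}\|_{j,\rho}\lesssim2^{-js+j(\frac1r-\frac1\rho)_+}\qquad(0<\rho\le\infty). \tag{6}$$
In particular, (3) in $L^r$ with $J=0$, together with (5) and (6) for $\rho=\infty$, yields
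$$\|h\|_\infty\le\|f\|_\infty\lesssim1+\sum_{j\ge0}2^{-j(s-\frac1r)}\lesssim1. \tag{7}$$

The first lemma separates the signal from the noise.

**Lemma 1.** *For $x,\xi\in\mathbb R$ and $\tau>0$,*
$$\big|(x+\xi)I_{\{|x+\xi|>\tau\}}-x\big|\le\min\{|x|,2\tau\}+(2|\xi|-\tau)_+.$$

**Proof.** Denote the left side by $\Delta$, and put $R=(2|\xi|-\tau)_+$. Thresholding moves a number by at most $\tau$, so $\Delta\le\tau+|\xi|\le2\tau+R$. If $|x+\xi|\le\tau$, then $\Delta=|x|$. Otherwise $\tau<|x|+|\xi|$, and $\Delta=|\xi|<|x|+2|\xi|-\tau$. Thus $\Delta\le|x|+R$ as well. □

The second lemma shows that the noise term is negligible.

**Lemma 2.** *There is a constant $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$, $1\le j\le j_1$, and $\xi$ is either $\hat\alpha_{jk}-\alpha_{jk}$ or $\hat\beta_{jk}-\beta_{jk}$, then*
$$E(2|\xi|-\tau_{j,n})_+^p\lesssim\big(2^{-j}n^{-1/2}\big)^p.$$

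**Proof.** Let $\vartheta$ be $\varphi$ or $\psi$ accordingly, and put $w=\overline{(\vartheta_{jk})^{ft}}/G_\alpha$ and $W_l=(K\vartheta_{jk})(Z_l)$. Integration by parts gives $|\vartheta^{ft}(t)|\lesssim(1+|t|)^{-m}$. By (2) and $m\ge b+2$,
$$|w(t)|\lesssim2^{-j/2}(1+2^{-j}|t|)^{-m}(1+|t|)^b\le2^{j(b-\frac12)}(1+2^{-j}|t|)^{-2}.$$
The $W_l$ are real because $w(-t)=\overline{w(t)}$. The theorems of Fubini and Plancherel give $EW_l=\frac1{2\pi}\int h^{ft}w=\langle f,\vartheta_{jk}\rangle$ and, with (7),
$$|W_l|\le\|w\|_1\lesssim2^{j(b+\frac12)},\qquad EW_l^2\le\|h\|_\infty\|w\|_2^2\lesssim2^{2jb}. \tag{8}$$

Put $\sigma=A2^{jb}/\sqrt{jn}$ and $U_l=(W_l-EW_l)/(n\sigma)$, so that $\xi/\sigma=\sum_lU_l$. By (8) and $j2^j\lesssim n$, we can fix the constant $A$ so large that $|U_l|\le1$ and $EU_l^2\le j/n$. Since $e^u\le1+u+u^2$ for $|u|\le1$, independence gives
$$Ee^{|\xi|/\sigma}\le Ee^{\xi/\sigma}+Ee^{-\xi/\sigma}\le2(1+j/n)^n\le2e^j.$$
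Now apply $u_+^p\le p^pe^u$ to $u=\frac{2|\xi|-\tau_{j,n}}{2\sigma}=\frac{|\xi|}\sigma-\frac{\kappa j}{2A}$. We obtain
$$E(2|\xi|-\tau_{j,n})_+^p\le2(2p\sigma)^p\,e^{j-\kappa j/(2A)}.$$
As $\sigma\le A2^{jb}n^{-1/2}$, the lemma holds with $\kappa_0=2A\big(1+p(b+1)\big)$. □

The last lemma bounds the signal term
$$D_j:=\big\|\big(\min\{|\beta_{jk}|,2\tau_{j,n}\}\big)_{k\in\Lambda_j}\big\|_{j,p}.$$
Let $d_1:=2s+2b+1$ and $d_2:=2(s-\frac1r)+2b+1$ be the denominators of $\theta_1$ and $\theta_2$. Both exceed $1$.

**Lemma 3.** *For fixed $a\in(0,\frac12)$ and $1\le j\le j_1$,*
$$D_j\lesssim\delta_n^{\,a}\,2^{j\lambda(a)},\qquad\text{where}\quad\lambda(a):=\max\{d_1(a-\theta_1),\,d_2(a-\theta_2)\}.$$

**Proof.** Put $\rho=(1-2a)p$. The inequality $\min\{x,y\}\le x^{1-2a}y^{2a}$ for $x,y\ge0$ gives
$$D_j\le\big(4\cdot2^j\tau_{j,n}^2\big)^a\,\|\beta_{j\cdot}\|_{j,\rho}^{1-2a}.$$
Here $2^j\tau_{j,n}^2\lesssim2^{j(2b+1)}\delta_n$, because $j\lesssim\ln n$. By (6), the right side is at most a constant times $\delta_n^a$ times $2^j$ raised to the power
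$$a(2b+1)-(1-2a)s+\Big(\frac{1-2a}r-\frac1p\Big)_+=\max\Big\{ad_1-s,\ ad_2-\Big(s-\frac1r+\frac1p\Big)\Big\}.$$
This power is $\lambda(a)$. □

## 3. Proofs of Main Results

**Proof of Theorem 1.** Put $R_{jk}=(2|\hat\beta_{jk}-\beta_{jk}|-\tau_{j,n})_+$. By (7), $f\in L^p(\mathbb R)$, so we may subtract (3) with $J=j_0$ from (4). Minkowski's inequality, (5) and Lemma 1 give
$$\big(E\|\hat f_n^{non}-f\|_p^p\big)^{1/p}\lesssim S_1+S_2+S_3+\sum_{j=j_0}^{j_1}D_j,$$
where
$$S_1=\big(E\|\hat\alpha_{j_0\cdot}-\alpha_{j_0\cdot}\|_{j_0,p}^p\big)^{1/p},\qquad S_2=\sum_{j=j_0}^{j_1}\big(E\|R_{j\cdot}\|_{j,p}^p\big)^{1/p},\qquad S_3=\sum_{j>j_1}\|\beta_{j\cdot}\|_{j,p}.$$

We bound $S_1$ and $S_2$ by Lemma 2 and $|\Lambda_j|\lesssim2^j$, using $|\xi|\le\tau+(2|\xi|-\tau)_+$ for $S_1$. We bound $S_3$ by (6). With $s':=s-(\frac1r-\frac1p)_+>0$, this gives
$$S_1\lesssim2^{j_0/2}\tau_{j_0,n}\lesssim\sqrt{\ln n}\;n^{-\frac m{2m+2b+1}},\qquad S_2\lesssim\sum_{j\ge1}2^{-j/2}n^{-1/2}\lesssim n^{-1/2},\qquad S_3\lesssim2^{-j_1s'}\lesssim\delta_n^{s'}.$$
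All three are $\lesssim\delta_n^\theta$, since $\theta\le\theta_1<\frac m{2m+2b+1}<\frac12$ and $s'=\min\{d_1\theta_1,d_2\theta_2\}\ge\theta$. Hence
$$\big(E\|\hat f_n^{non}-f\|_p^p\big)^{1/p}\lesssim\delta_n^\theta+\sum_{j=j_0}^{j_1}D_j. \tag{9}$$

Finally, $\lambda(\theta)=0$, so Lemma 3 with $a=\theta$ gives $D_j\lesssim\delta_n^\theta$ at every level in (9). There are at most $j_1\lesssim\ln n$ such levels. Taking $p$-th powers proves the theorem. □

**Proof of Theorem 2.** The two affine functions in the definition of $\lambda(a)$ differ by $\frac{1-2a}r-\frac1p$. At $a=\theta_1$ this difference is $\frac{2b+1}{(2s+2b+1)r}-\frac1p\ne0$, so $\theta_1\ne\theta_2$. Consequently $\lambda(a)=d(a-\theta)$ near $a=\theta$, for one $d\in\{d_1,d_2\}$. Apply Lemma 3 with $a=\theta\pm\eta$, where $\eta>0$ is small and fixed:
$$D_j\lesssim\delta_n^\theta\min\big\{(\delta_n2^{jd})^\eta,\ (\delta_n2^{jd})^{-\eta}\big\}.$$
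The sum of these minima over all $j$ is at most $2/(1-2^{-d\eta})$. The result follows from (9). □

**Remark 4.** The bound for the linear estimator $\hat f_n^{lin}=\sum_{k\in\Lambda_J}\hat\alpha_{Jk}\varphi_{Jk}$ with $2^J\sim n^{1/(2s'+2b+1)}$ [7, Theorem 1] also follows. In the proof of Lemma 2, take $j=J$ and $\sigma=A2^{Jb}/\sqrt n$. Since $2^J\lesssim n$, a large $A$ gives $|U_l|\le1$ and $EU_l^2\le1/n$. Thus $Ee^{|\xi|/\sigma}\le2e$ and $E|\xi|^p\lesssim\sigma^p$. By (3), (5) and (6),
$$\big(E\|\hat f_n^{lin}-f\|_p^p\big)^{1/p}\lesssim2^{J(b+\frac12)}n^{-1/2}+2^{-Js'}\lesssim n^{-\frac{s'}{2s'+2b+1}}.$$

## 4. Conclusions

We have reproved the adaptive risk bound of Cao and Zeng for the same estimator and on the whole of its parameter range, including $p=1$, $r>p$ and the boundary $(2s+2b+1)r=(2b+1)p$. The proof consists of a scalar inequality, an exponential moment and an interpolation within one level.

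The argument also explains the shape of the bound. The exponent $\theta$ is the largest $a$ for which the estimate of Lemma 3 does not grow with the level. The factor $(\ln n)^p$ comes from counting the levels, and it can be dropped off the boundary.

## References

1. Donoho, D.L.; Johnstone, I.M.; Kerkyacharian, G.; Picard, D. Density estimation by wavelet thresholding. *Ann. Stat.* **1996**, *24*, 508–539.
2. Fan, J.; Koo, J.-Y. Wavelet deconvolution. *IEEE Trans. Inform. Theory* **2002**, *48*, 734–747.
3. Lounici, K.; Nickl, R. Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Stat.* **2011**, *39*, 201–231.
4. Li, R.; Liu, Y.M. Wavelet optimal estimations for a density with some additive noises. *Appl. Comput. Harmon. Anal.* **2014**, *36*, 416–433.
5. Lepski, O.; Willer, T. Lower bounds in the convolution structure density model. *Bernoulli* **2017**, *23*, 884–926.
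6. Lepski, O.; Willer, T. Oracle inequalities and adaptive estimation in the convolution structure density model. *Ann. Stat.* **2019**, *47*, 233–287.
7. Cao, K.; Zeng, X. Adaptive wavelet estimations in the convolution structure density model. *Mathematics* **2020**, *8*, 1391.
8. Härdle, W.; Kerkyacharian, G.; Picard, D.; Tsybakov, A. *Wavelets, Approximation and Statistical Applications*; Springer: New York, NY, USA, 1998.
9. Delyon, B.; Juditsky, A. On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **1996**, *3*, 215–228.
10. Chesneau, C.; Lecué, G. Adapting to unknown smoothness by aggregation of thresholded wavelet estimators. *arXiv* **2006**, arXiv:math/0612546.
11. Kerkyacharian, G.; Picard, D. Thresholding algorithms, maxisets and well-concentrated bases. *Test* **2000**, *9*, 283–344.
12. Willer, T. Deconvolution in white noise with a random blurring function. *arXiv* **2005**, arXiv:math/0505142.
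13. Donoho, D.L.; Johnstone, I.M.; Kerkyacharian, G.; Picard, D. Wavelet shrinkage: Asymptopia? *J. R. Stat. Soc. Ser. B* **1995**, *57*, 301–369.
14. del Álamo, M.; Munk, A. Total variation multiscale estimators for linear inverse problems. *arXiv* **2019**, arXiv:1905.08515.
15. Goldenshluger, A.; Lepski, O. Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Stat.* **2011**, *39*, 1608–1632.
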